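# Sharp bounds for Kendall's tau under dependent censoring in the extended Marshall–Olkin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Marshall–Olkin model of dependent censoring, Kendall's tau between the survival and censoring times can be estimated at the parametric rate. We determine what remains of this result when the two individual shocks may be arbitrarily dependent. We assume that the shocks have continuous laws, that the common shock is independent of the other two and is the only source of ties, and that ties are recorded. The values of tau compatible with the observed law then form an interval with endpoints $\tau_-$ and $1$, and we give $\tau_-$ explicitly. The minimax mean squared error for estimating $\tau_-$ is $(2+o(1))\log n/n$. It is attained by a plug-in estimator that needs no tuning parameter and no tail condition. For observed laws generated by independent shocks with unbounded supports, we also find the exact range of tau over the compatible models in which both Kaplan–Meier estimators remain consistent.

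**Key words:** dependent censoring, Kendall's tau, Marshall–Olkin model, minimax risk, partial identification.

## 1 Introduction

When a survival time $T$ is censored by a time $C$, one observes only $Y=\min(T,C)$ and which of the two came first. These data do not identify the law of $(T,C)$ (Tsiatis, 1975). Peterson (1976) gave sharp bounds on its joint and marginal survival functions, and Bedford and Meilijson (1997) described the possible pairs of margins.

Simultaneous failures do carry information about dependence. In the shock model of Marshall and Olkin (1967), $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$ for independent exponential times $X_1,X_2,X_3$. The generalized Marshall–Olkin (GMO) model of Li and Pellerey (2011) keeps the independence and allows other distributions. Escobar-Bach and Helali (2023) used it as a censoring model. They showed that the Kaplan–Meier estimators remain consistent. Starting from a formula of Mulinacci (2018), they also expressed Kendall's tau as a functional $\tau_0$ of the observed law and estimated it at the rate $n^{-1/2}$. They proposed as further work the extended model of Pinto and Kolev (2015), in which $X_1$ and $X_2$ may be dependent.

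Later work on this extension imposes more structure. Fradi, Helali and Bousselmi (2026) fit finite polynomial expansions by maximum likelihood, and Chen and Gui (2026) use a copula model with a partially activated common shock. Bounds on concordance are known in other settings. Wang and Wells (2000) bound the contribution of the unobserved tail to tau for censored pairs. Gueye, Helali and Wade (2026) find the identified set of tau in the max-stable submodel of the GMO model when ties are not recorded. Komiyama and Matsuda (2026) give sharp bounds on the concordance between a dependently censored time and a fully observed score. To our knowledge, the identified set of tau in the extended model has not been determined.

We determine it for continuous shocks, when ties are recorded and come only from the common shock. Its upper endpoint is always $1$. Its lower endpoint $\tau_-$ is explicit and can be close to $\tau_0$: in the exponential design of Escobar-Bach and Helali, $\tau_0=0.5$ and $\tau_-\approx0.421$. We then show that their parametric rate cannot be kept uniformly for $\tau_-$. The exact minimax risk is $(2+o(1))\log n/n$.

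Our rearrangement lemma is a discrete form of the directional coupling of Nutz and Wang (2022). Bounding concordance by counting only the pairs whose order is forced also appears in Komiyama and Matsuda (2026). The analysis of our estimator uses the convex duality familiar from isotonic regression (Groeneboom and Jongbloed, 2014).

Section 2 presents the model and the identified sets. Section 3 gives the estimator and the minimax lower bound. Section 4 evaluates the bounds in three examples, and Section 5 concludes. All proofs are in Section 6.

## 2 Model and identified sets

Let $\mathcal E$ be the set of laws $Q$ of positive, finite random variables $(X_1,X_2,X_3)$ such that:

- the distribution functions $F_1,F_2,F_3$ are continuous;
- $X_3$ is independent of $(X_1,X_2)$;
- $\mathbb P(X_1=X_2)=0$.

We call $Q\in\mathcal E$ a GMO law if $X_1$ and $X_2$ are also independent. Put $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$. With primes denoting an independent copy, Kendall's tau is
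$$\tau(Q)=\mathbb E[\operatorname{sgn}(T'-T)\operatorname{sgn}(C'-C)].$$

We observe $Y=\min(T,C)$ and a mark $D$, equal to $1$, $2$ or $3$ according as $T<C$, $C<T$ or $T=C$. Let $\mathcal P$ be the set of resulting laws of $(Y,D)$, and let $\mathcal E(P)$ be the set of $Q\in\mathcal E$ that generate $P$. Write
$$H_k(t)=\mathbb P(Y\le t,D=k),\qquad H=H_1+H_2+H_3,\qquad \overline H=1-H,$$
and $t^*=\sup\{t:\overline H(t)>0\}$.

Let $A=\min(X_1,X_2)$ and $B=\max(X_1,X_2)$, and let $K\in\{1,2\}$ be the index of the minimum. Throughout, $i\in\{1,2\}$ and $j=3-i$. Define
$$G=1-F_3,\qquad S(t)=\mathbb P(A>t),\qquad m_i=\mathbb P(K=i),$$
$$M_i(t)=\mathbb P(A\le t,K=i),\qquad N_i(t)=\mathbb P(B\le t,K=i).$$
Then $\overline H=GS$, $dH_i=G\,dM_i$ and $dH_3=S\,dF_3$. Hence $P$ determines $G$ and $M_i$ on $[0,t^*)$ through
$$G=e^{-\Lambda_3},\qquad \Lambda_3(t)=\int_0^t\frac{dH_3}{\overline H},\qquad M_i(t)=\int_0^t\frac{dH_i}{G}. \tag{2.1}$$
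The conditional law of $B$ given $(A,K)$ has no effect on $P$.

Set
$$\tau_0=2\int\overline H\,dH_3,\qquad \kappa=\sum_i\int GM_i\,dH_j,$$
and, for $c\in[0,1]$,
$$\psi_i(t,c)=G(t)^2\{M_i(t)-c\}-G(t)\overline H(t)-\int_{(t,\infty)}G\,dH_j. \tag{2.2}$$
The functional $\tau_0$ is that of Escobar-Bach and Helali (2023, Proposition 2), and it equals $\tau(Q)$ for GMO laws. For general $Q$ we have the following identity, in which $Z=\min(X_3,X_3')$.

**Proposition 1.** *For every $Q\in\mathcal E$,*
$$\tau(Q)=\tau_0-2\kappa-2\sum_i\int\psi_i(t,N_i(t))\,dN_i(t)+4\chi(Q), \tag{2.3}$$
*where $\chi(Q)=\mathbb P(K=K',\ A<A'<B<B',\ B<Z)$.*

Once $F_3$, $M_i$ and $N_i$ are fixed, only $\chi$ can vary. It counts pairs of individuals of the same type whose intervals $[A,B]$ and $[A',B']$ cross. Clearly $0\le\chi\le\omega$, where
$$\omega=\mathbb P(K=K',\ A'<B<B',\ B<Z)=\sum_i\int G^2(M_i-N_i)\,dN_i .$$

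**Lemma 1.** *Let $Q\in\mathcal E$ and $\varepsilon>0$. There are $Q^-,Q^+\in\mathcal E$ with the same $F_3$, $M_i$ and $N_i$ as $Q$ such that $\chi(Q^-)\le\varepsilon$ and $\chi(Q^+)\ge\omega-\varepsilon$. If $(X_1,X_2)$ has a density under $Q$, it has one under $Q^\pm$.*

Our first main result concerns the functional of $P$ given by
$$\tau_-=\tau_0-2\kappa-2\sum_i\int_0^1\Psi_i(c)\,dc,\qquad \Psi_i(c)=\sup_{t<t^*}\psi_i(t,c)_+ . \tag{2.4}$$

**Proposition 2 (identified set).** *For every $P\in\mathcal P$,*
$$(\tau_-,1)\subset\{\tau(Q):Q\in\mathcal E(P)\}\subset[\tau_-,1].$$
*If $(X_1,X_2)$ has a density under some $Q\in\mathcal E(P)$, every value in $(\tau_-,1)$ is attained by a law in $\mathcal E(P)$ with this property.*

**Remark 1.** We have $\tau_-\le\tau_0$, and $\tau_0<1$ unless $\mathbb P(T=C)=1$. So tau is never identified outside that case. For every sample size and every estimator $\widehat\tau$,
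$$\sup_{Q\in\mathcal E(P)}\mathbb E|\widehat\tau-\tau(Q)|\ge\frac{1-\tau_-}{2}.$$
A pair whose earlier observation is a tie is concordant, which gives the elementary bound $\tau\ge2\tau_0-1$. The bound $\tau_-$ can be much larger, because it uses the independence of the common shock.

**Corollary 1.** *Let $P$ be the observed law of the exponential Marshall–Olkin model with rates $\lambda_1,\lambda_2,\lambda_3>0$. Put $p=\lambda_3/(\lambda_1+\lambda_2+\lambda_3)$ and $m_i=\lambda_i/(\lambda_1+\lambda_2)$. Then $\tau_0=p$ and*
$$\tau_-=p-\frac{(1-p)^2}{1+p}\left\{2m_1m_2+\sum_i m_i^2\left(\frac{pm_i}{1+pm_i}\right)^{2p/(1-p)}\right\}.$$

We next ask how far tau can move while the marginal conclusions of the GMO model stay true.

**Proposition 3.** *Let $Q_0$ be a GMO law with $F_k(t)<1$ for all $t$ and $k$, and let $P$ be its observed law. Let $\mathcal E_0$ be the set of $Q\in\mathcal E(P)$ under which $T$ and $C$ have the same margins as under $Q_0$. Then $\{\tau(Q):Q\in\mathcal E_0\}$ is an interval with endpoints $\tau_0\pm\Delta$, where*
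$$\Delta=2\sum_i\int G^2F_i^2(1-F_j)\,dF_j .$$

The law of the Kaplan–Meier estimators depends only on $P$, so $\mathcal E_0$ is exactly the part of $\mathcal E(P)$ on which both are consistent. On this class $\tau_0$ is the midpoint of the identified set, and hence the value with the smallest worst-case error.

## 3 Estimation

### 3.1 A plug-in estimator

Consider $n$ independent copies of $(Y,D)$. Let $H_{k,n}$, $H_n$ and $\overline H_n$ be the empirical versions of $H_k$, $H$ and $\overline H$. Define
$$\Lambda_{3,n}(t)=\int_{[0,t]}\frac{dH_{3,n}(u)}{\overline H_n(u-)},\qquad G_n=e^{-\Lambda_{3,n}},\qquad M_{i,n}(t)=\int_{[0,t]}\frac{dH_{i,n}}{G_n}.$$
The estimator of Escobar-Bach and Helali is $\tau_n=2\int\overline H_n(u-)\,dH_{3,n}(u)$. Obtain $\kappa_n$ and $\psi_{i,n}$ by substituting these functions into $\kappa$ and (2.2), and put
$$\tau_{-,n}=\tau_n-2\kappa_n-2\sum_i\int_0^1\sup_{t\ge0}\psi_{i,n}(t,c)_+\,dc .$$
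Each integrand is a maximum of at most $n+2$ affine functions of $c$, so $\tau_{-,n}$ can be computed exactly.

**Proposition 4 (upper bound).** *There is a universal constant $c_0$ such that, for all $n\ge2$ and $P\in\mathcal P$,*
$$\left\{\mathbb E_P(\tau_{-,n}-\tau_-)^2\right\}^{1/2}\le\sqrt{\frac{2\log n}{n}}+c_0\frac{(\log n)^{1/3}}{\sqrt n}.$$

By Chebyshev's inequality, $\tau_{-,n}-\{2\log n/(n\alpha)\}^{1/2}$ is a lower confidence bound for tau. Its asymptotic level is at least $1-\alpha$, uniformly over $\mathcal E$.

### 3.2 Minimax lower bound

The mean squared error of $\tau_n$ for $\tau_0$ is $O(1/n)$ uniformly over $\mathcal P$, as the proof of Proposition 4 shows. For $\tau_-$, neither the logarithm nor the constant $2$ can be improved.

**Proposition 5 (exact minimax risk).** *With the infimum taken over all estimators,*
$$\lim_{n\to\infty}\frac{n}{\log n}\,\inf_{\widehat\tau}\sup_{P\in\mathcal P}\mathbb E_P\{\widehat\tau-\tau_-(P)\}^2=2 .$$
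*The limit is the same if $P$ ranges only over observed laws of GMO models.*

**Remark 2.** The logarithm comes from the end of follow-up. The supremum in (2.4) may be located where few individuals remain at risk, and $G$ is hard to estimate there. This can happen only if the common shock has little hazard in the tail. Inequality (6.7) quantifies the restriction and limits the loss to a logarithm.

## 4 Numerical illustration

For exponential shocks, the integral in Proposition 3 equals
$$\Delta=\sum_i\frac{\lambda_i^2\lambda_j}{(\lambda_j+\lambda_3)(\lambda_i+2\lambda_j+2\lambda_3)(\lambda_1+\lambda_2+\lambda_3)} .$$
The table gives population values. The first row is simulation model $a$ of Escobar-Bach and Helali (2023). The second is the exponential fit to the UEFA data quoted in that paper.

| $(\lambda_1,\lambda_2,\lambda_3)$ | $\tau_0$ | Elementary bound $2\tau_0-1$ | Sharp bound $\tau_-$ | $\Delta$ |
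|---|---|---|---|---|
| $(1,2,3)$ | 0.500 | 0.000 | 0.421 | 0.023 |
| $(0.0073,0.0166,0.0173)$ | 0.420 | −0.160 | 0.305 | 0.039 |
| $(3,3,2)$ | 0.250 | −0.500 | −0.027 | 0.104 |

In the first two rows, tau is positive whatever the dependence between $X_1$ and $X_2$, although the elementary bound does not show it. In the third, a quarter of the observations are ties and the sign of tau is still not identified.

## 5 Conclusion

Without independence of the individual shocks, censored data with recorded ties give no upper bound on tau below $1$. They do give an explicit sharp lower bound, whose estimation costs a factor of order $\log n$ in worst-case mean squared error. We have not studied when the endpoints of the identified sets are attained, nor the limit law of $\tau_{-,n}$. A limit law could improve the confidence bound of Section 3.1.

## 6 Proofs

**Proof of Proposition 1.** Let $\sigma_k=\operatorname{sgn}(X_k'-X_k)$ and $E_i=\{\min(X_i,X_i')<Z\}$. Almost surely, $\operatorname{sgn}(T'-T)$ equals $\sigma_1$ on $E_1$ and $\sigma_3$ on $E_1^c$. The same holds for $C$ with $\sigma_2$ and $E_2$. The sign $\sigma_3$ is symmetric and independent of $(Z,X_1,X_2,X_1',X_2')$. Also $\mathbb P(Z>t)=G(t)^2$, so
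$$\mathbb P(E_1^c\cap E_2^c)=\mathbb E\,S(Z)^2=2\int S^2G\,dF_3=\tau_0 .$$
Therefore
$$\tau(Q)=\tau_0+\mathbb E[\sigma_1\sigma_2;E_1\cap E_2]. \tag{6.1}$$
By exchanging the two individuals, the last term equals
$$4\,\mathbb P(\sigma_1=\sigma_2=1,\ B<Z)-\mathbb P(E_1\cap E_2).$$

If $K\ne K'$, then $\sigma_1=\sigma_2=1$ means $B<A'$. If $K=K'$, it means $A<A'$ and $B<B'$. So this event is almost surely the disjoint union of $\{B<A'\}$ and $\{K=K',A<A'<B<B'\}$.

Next, $F_j=M_j+N_i$, so $\mathbb P(E_j^c)=\mathbb E(1-M_j-N_i)^2(Z)$. Inclusion–exclusion gives
$$\tau(Q)=4\chi+4\sum_i\int G^2S\,dN_i+\sum_i\mathbb E(1-M_j-N_i)^2(Z)-1 .$$
Expand the squares and use $\sum_j(1-M_j)^2-1=S^2-2M_1M_2$. For continuous $f$ of bounded variation,
$$\mathbb E[f(Z);Z>t]=G(t)^2f(t)+\int_t^\infty G^2\,df .$$
It follows that $\mathbb E(M_1M_2)(Z)=\kappa$, that $\mathbb E N_i(Z)^2=2\int G^2N_i\,dN_i$, and that
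$$\mathbb E\{(1-M_j)N_i\}(Z)=\int\Big\{G(t)^2(S+M_i)(t)-\int_t^\infty G\,dH_j\Big\}dN_i(t).$$
The terms integrated against $dN_i$ add up to $-2\psi_i(t,N_i(t))$, which proves (2.3). ∎

**Proof of Lemma 1.** Partition $(0,\infty)$ into intervals $I_1<\dots<I_r$. Since $A$ and $B$ have no atoms and $A<B$, we can arrange that each cell has probability at most $\varepsilon/3$ under the laws of $A$ and of $B$, and that $A$ and $B$ share a cell with probability at most $\varepsilon/3$.

Fix $i$ and consider the sub-probability law of $(A,B)$ on $\{K=i\}$. Leave it unchanged on the squares $I_k\times I_k$, and call the remainder $\mu$. Let $\alpha_k$ and $\beta_l$ be the normalized restrictions of the two margins of $\mu$ to $I_k$ and $I_l$, omitting cells of mass zero. Replace $\mu$ by
$$\sum_{k<l}b_{kl}\,\alpha_k\otimes\beta_l,$$
where $(b_{kl})_{k<l}$ is a nonnegative array with the same row and column sums as $(\mu(I_k\times I_l))_{k<l}$. This preserves $M_i$, $N_i$, the inequality $A<B$ and absolute continuity.

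For $Q^-$, choose for each $i$ an array minimizing $\sum kl\,b_{kl}$. There are then no $k<k'<l<l'$ with $b_{kl}b_{k'l'}>0$, since moving equal masses to $(k,l')$ and $(k',l)$ would lower the sum. On $\{K=K',A<A'<B<B'\}$, one of the pairs $(A,A')$, $(A',B)$, $(B,B')$ must therefore share a cell. Thus $\chi(Q^-)\le\varepsilon$.

For $Q^+$, choose maximizing arrays. By the reverse exchange, on $\{K=K',A'<A<B<B'\}$ one of the pairs $(A',A)$, $(A,B)$, $(B,B')$ must share a cell. Thus $\omega-\chi(Q^+)\le\varepsilon$. ∎

**Proof of Proposition 2.** Fix $Q\in\mathcal E(P)$. The function $\psi_i$ is continuous on $[0,\infty)\times[0,1]$ and tends to $0$ uniformly in $c$ as $t\to\infty$. In particular it is uniformly continuous.

If $t^*<\infty$, then $G(t^*)=0$ or $S(t^*)=0$. In either case, for $t\ge t^*$,
$$\psi_i(t,c)=G(t)^2\{M_i(t^*)-c\}\le\psi_i(t^*,c)_+ .$$
Hence $\Psi_i(c)=\sup_{t\ge0}\psi_i(t,c)$, and $\Psi_i(c)=0$ for $c\ge m_i$. Since $N_i$ is continuous with total mass $m_i$,
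$$\int\psi_i(t,N_i(t))\,dN_i(t)\le\int_0^1\Psi_i(c)\,dc .$$
With (2.3), this gives $\tau(Q)\ge\tau_-$.

*Approaching $\tau_-$.* We keep $(A,K,X_3)$ and redefine $B$, which leaves $P$ unchanged. Fix $\varepsilon>0$ and define a measurable function $s_i(c)$ as follows.

- If $\Psi_i(c)>0$, take the first $t$ in a fixed enumeration of the positive rationals for which $\psi_i(t,c)>\max\{\Psi_i(c)-\varepsilon,0\}$. Then $M_i(s_i(c))>c$ by (2.2).
- If $\Psi_i(c)=0$, take a fixed time beyond which $|\psi_i|\le\varepsilon$.

Let $U$ be an independent uniform variable on $(0,1)$, and put
$$B=\max\{A,s_K(M_K(A))\}+\delta U .$$
In the first case the maximum is $s_K(M_K(A))$. So in both cases, for small $\delta>0$,
$$\psi_K(B,M_K(A))\ge\Psi_K(M_K(A))-2\varepsilon .$$

Let $N_i$ now refer to the new law. On $\{K=i\}$, both $M_i(A)$ and $N_i(B)$ are distributed as Lebesgue measure on $[0,m_i]$. For every $z$, the event $\{K=i,B<z\}$ has probability $N_i(z)$, so
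$$\mathbb E[M_i(A);K=i,B<z]\ge\tfrac12N_i(z)^2=\mathbb E[N_i(B);K=i,B<z].$$
Integrating over the law of $Z$ gives $\mathbb E[G(B)^2\{M_i(A)-N_i(B)\};K=i]\ge0$. Therefore
$$\int\psi_i(t,N_i(t))\,dN_i(t)\ge\mathbb E[\psi_i(B,M_i(A));K=i]\ge\int_0^1\Psi_i(c)\,dc-2\varepsilon m_i .$$
Lemma 1 and (2.3) now give a law in $\mathcal E(P)$ with $\tau\le\tau_-+8\varepsilon$.

*Approaching $1$.* Take $B=A+\delta U$. As $\delta\to0$, $(T,C)\to(Y,Y)$. Since $Y$ has no atoms, $\tau\to1$ by dominated convergence.

*Intermediate values.* All these laws have the same $F_3$, so their mixtures belong to $\mathcal E(P)$. Tau is a polynomial in the mixing weight and takes every intermediate value. If $A$ has a density, then $(X_1,X_2)$ has a density in each construction. ∎

**Proof of Corollary 1.** Put $s=e^{-(\lambda_1+\lambda_2)t}$ and $r=2p/(1-p)$. Then $S=s$, $G^2=s^r$ and $M_i=m_i(1-s)$. This gives $\tau_0=r/(r+2)=p$ and $\kappa=2m_1m_2/\{(r+1)(r+2)\}$. For $0<x\le m_i$,
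$$\psi_i(t,m_i-x)=xs^r-\Big(1+m_i+\frac{m_j}{r+1}\Big)s^{r+1}.$$
The maximum is at $s=px/(1+pm_i)<1$ and equals $xs^r/(r+1)$. Integrate over $x$ and use $2/\{(r+1)(r+2)\}=(1-p)^2/(1+p)$. ∎

**Proof of Proposition 3.** Here $t^*=\infty$, so $P$ fixes $G$ and $M_i$. Fixing the margins of $T$ and $C$ is then the same as fixing $F_1$ and $F_2$, or equivalently $N_i=F_j-M_j$. By (2.3),
$$\tau(Q)-\tau(Q_0)=4\{\chi(Q)-\chi(Q_0)\},\qquad Q\in\mathcal E_0 .$$

Under $Q_0$, exchanging $X_i$ and $X_i'$ preserves the joint law. In (6.1), this gives $\tau(Q_0)=\tau_0$. The part of the event defining $\omega$ on which $K=i$ is
$$\{\max(X_i,X_i')<X_j<\min(X_j',Z)\},$$
so the same exchange gives $\chi(Q_0)=\omega/2$.

By Lemma 1 and mixing, the values of tau form an interval with endpoints $\tau_0\pm2\omega$. Finally, $M_i-N_i=F_i(1-F_j)$ and $dN_i=F_i\,dF_j$, so $2\omega=\Delta$. ∎

**Proof of Proposition 4.** Fix $Q\in\mathcal E(P)$. All constants implied by $\lesssim$ and $O(\cdot)$ are universal. Put
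$$h=n^{-1/2},\qquad \eta=(\log n)^{-1/3},$$
and choose $t_n$ with $\overline H(t_n)=h$. Since $G_nM_{i,n}\le1$, the error $\tau_{-,n}-\tau_-$ is bounded by a universal constant. We may therefore assume that $n$ is large enough for $\eta\le1/2$.

We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1). If a martingale $V$ starts at $0$, has jumps bounded by $b$ and has predictable variation $\langle V\rangle\le v$, then
$$\mathbb P(\sup|V|\ge u)\le2\exp\{-u^2/(2v+2bu)\}.$$
In particular,
$$\big\|\sup|V|\big\|_6\lesssim\sqrt v+b. \tag{6.2}$$

*Step 1: the Nelson–Aalen error.* Define
$$W(t)=\int_0^{t\wedge t_n}\mathbf 1\{\overline H_n(u-)\ge(1-\eta)\overline H(u)\}\,d(\Lambda_{3,n}-\Lambda_3)(u).$$
The counting process $nH_{3,n}$ has compensator $n\int\overline H_n(u-)\,d\Lambda_3(u)$. So $W$ is a martingale and, on $[0,t_n]$,
$$d\langle W\rangle\le\frac{d\Lambda_3}{(1-\eta)n\overline H},\qquad |W(t)-W(t-)|\le\frac2{n\overline H(t)}\le2h. \tag{6.3}$$
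Since $\int_0^td\Lambda_3/\overline H\le1/\overline H(t)$, inequality (6.2) gives
$$\Big\|\sup_{s\le t}|W(s)|\Big\|_6\lesssim\{n\overline H(t)\}^{-1/2},\qquad t\le t_n .$$

Put
$$W^*=\sup|W|,\qquad w=\sup_{t\le t_n}\overline H(t)^{3/4}|W(t)|,\qquad d_n=\max_k\sup|H_{k,n}-H_k|.$$
Then $\|W^*\|_6\lesssim h^{1/2}$. Summing over the sets $\{2^{-l-1}<\overline H\le2^{-l}\}$ gives $\|w\|_2\lesssim h\sum_{l\ge0}2^{-l/4}\lesssim h$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|d_n\|_2\lesssim h$. Hence
$$e_n:=h+d_n+w+(W^*)^2\quad\text{satisfies}\quad\|e_n\|_2\lesssim h .$$

Let
$$\Omega=\Big\{\sup_{t\le t_n}|\overline H_n(t)/\overline H(t)-1|\le\eta,\ \ W^*\le\eta/4\Big\}.$$
The process $\overline H_n/\overline H$ is a martingale on $[0,t_n]$, and its sixth central moment at $t_n$ is $O(h^3)$. The inequalities of Doob and Markov give $\mathbb P(\Omega^c)\lesssim\eta^{-6}h^3\lesssim h^2$. So $\Omega^c$ contributes $O(h)$ to the $L^2$ error. On $\Omega$ we have $G_n=Ge^{-W}$ on $[0,t_n]$ and $\overline H_n(t_n)\le2h$.

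*Step 2: linearization.* By integration by parts, $\int f\,d(H_{k,n}-H_k)=O(d_n)$ over any interval, whenever $f$ and its total variation are universally bounded. In particular $\tau_n-\tau_0=O(d_n)$.

For the rest of this step we work on $\Omega$. By Fubini's theorem and $\overline H_n\le2\overline H$, we have $\int_0^{t_n}\overline H^{-3/4}dH_n\lesssim1$. Hence $\int_0^{t_n}|W|\,dH_n\lesssim w$. For $t\le t_n$,
$$G(t)(M_{i,n}-M_i)(t)=\int_0^t\frac{G(t)}{G}(e^W-1)\,dH_{i,n}+\int_0^t\frac{G(t)}{G}\,d(H_{i,n}-H_i)=O(e_n).$$
Thus $|G_n-G|\lesssim|W|$ and $|G_nM_{i,n}-GM_i|\lesssim|W|+e_n$ on $[0,t_n]$. The functions $G$ and $GM_i$ have total variation at most $2$, and the integrals over $(t_n,\infty)$ are $O(h)$. It follows that
$$\kappa_n-\kappa,\qquad (G_n\overline H_n-G\overline H)(t),\qquad \int_{(t,\infty)}G_n\,dH_{j,n}-\int_{(t,\infty)}G\,dH_j$$
are all $O(e_n)$, uniformly in $t\le t_n$.

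Moreover, $G_n^2-G^2=-2G^2W+O(e_n)$ and $G^2(m_i-M_i)|W|\le\overline H|W|\le w$. So, uniformly in $t\le t_n$ and $c\in[0,1]$,
$$\psi_{i,n}(t,c)=\psi_i(t,c)-2(m_i-c)G(t)^2W(t)+O(e_n). \tag{6.4}$$

For $t>t_n$, the monotonicity of $G_n$ gives
$$\psi_{i,n}(t,c)\le G_n(t_n)^2\{M_{i,n}(t_n)-c\}_++\overline H_n(t_n)\le\psi_{i,n}(t_n,c)_++3\overline H_n(t_n).$$
The same bound holds for $\psi_i$, with $\overline H$ in place of $\overline H_n$. Restricting both suprema to $t\le t_n$ therefore costs $O(h)$.

If $c\ge m_i$, the first two terms on the right of (6.4) add up to at most $(m_i-c)G^2(1-2W)\le0$. These values of $c$ contribute $O(e_n)$.

To absorb the positive parts, add a point to the time axis and set $\mathcal T=[0,t_n]\cup\{\infty\}$. On $[0,t_n]$ put $g=G^2$ and $L_i(t)=-\psi_i(t,m_i)$, so that $\psi_i(t,m_i-x)=xg(t)-L_i(t)$. Put $g(\infty)=L_i(\infty)=0$ and $W(\infty)=W(t_n)$. We have shown that, on $\Omega$,
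$$\tau_{-,n}-\tau_-=-2\sum_i\int_0^{m_i}\Big\{\sup_{\mathcal T}(xg-L_i-2xgW)-\Phi_i(x)\Big\}dx+O(e_n), \tag{6.5}$$
where $\Phi_i(x)=\max_{\mathcal T}(xg-L_i)$. From (2.2) and $dH_j=G\,dM_j$,
$$0\le L_i(t)\le2G(t)^2S(t)\le2\overline H(t),\qquad t\le t_n. \tag{6.6}$$

*Step 3: a bound on the location of the maximizers.* Let $t_i(x)$ be the smallest maximizer of $xg-L_i$ on $\mathcal T$. The function $\Phi_i$ is convex, $\Phi_i(0)=0$, and $g(t_i(x))$ is a subgradient at $x$. Hence $g(t_i(x))$ is nondecreasing and
$$\Phi_i(x)=\int_0^xg(t_i(y))\,dy .$$
The function $t_i$ is nonincreasing. Indeed, if $g(t_i(x))=g(t_i(x'))$, the two points have the same value of $L_i$, so each maximizes both problems and they coincide.

Let $\nu$ be the probability measure on $\mathcal T$ with $\nu((s,\infty])=g(s)$. It equals $2g\,d\Lambda_3$ on $[0,t_n]$ and has mass $g(t_n)$ at $\infty$. Let $q_i(u)$ be the length of the interval $\{x\in(0,2]:t_i(x)\ge u\}$. For $s\le t_n$, Fubini's theorem and (6.6) give
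$$
\begin{aligned}
\int_{(s,\infty]}q_i\,d\nu&=\int_0^{q_i(s)}\{g(s)-g(t_i(x))\}\,dx\\
&=q_i(s)g(s)-\Phi_i(q_i(s))\le L_i(s)\le2\overline H(s).
\end{aligned} \tag{6.7}
$$

Write $R(u)=\overline H(u\wedge t_n)$. For $\gamma>0$ we have $R(u)^{-\gamma}=1+\gamma\int_0^{u\wedge t_n}\overline H^{-\gamma-1}dH$. Taking $\gamma=1$ and $\gamma=3/4$, and using (6.7), we obtain
$$\int\frac{q_i}{R}\,d\nu\le2+2\log\frac1h=2+\log n,\qquad \int\frac{q_i}{R^{3/4}}\,d\nu\le8. \tag{6.8}$$

*Step 4: the leading term.* Define $\rho_i(x)\ge0$ by
$$\sup_{\mathcal T}(xg-L_i-2xgW)=\Phi_i(x)-2x(gW)(t_i(x))+\rho_i(x).$$
Then (6.5) becomes
$$\tau_{-,n}-\tau_-=\int_0^{t_n}\phi\,dW-2\sum_i\int_0^{m_i}\rho_i(x)\,dx+O(e_n), \tag{6.9}$$
with the deterministic integrand
$$\phi(u)=4\sum_i\int_0^{m_i}x\,g(t_i(x))\mathbf 1\{u\le t_i(x)\}\,dx .$$

Let $v=\sum_i\min(q_i,m_i)^2$. Then $0\le\phi\le2gv$. Since $m_1+m_2=1$, we also have $v^2\le v\le m_1q_1+m_2q_2$. Thus
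$$\phi^2\,d\Lambda_3\le2(m_1q_1+m_2q_2)\,d\nu .$$
By (6.3) and (6.8),
$$\mathbb E\Big(\int_0^{t_n}\phi\,dW\Big)^2\le\frac{2(2+\log n)}{(1-\eta)n}. \tag{6.10}$$

*Step 5: the remainder.* We drop the index $i$. For $x\in(0,1]$, put $a_x=t((1+\eta)x)$ and $b_x=t((1-\eta)x)$, so that $a_x\le t(x)\le b_x$. For $t\in\mathcal T$, let $\bar t=\min\{\max(t,a_x),b_x\}$. The optimality of $a_x$ when $t<a_x$, and of $b_x$ when $t>b_x$, gives
$$xg(t)-L(t)\le\Phi(x)-\eta x\,|g(t)-g(\bar t)|. \tag{6.11}$$

Let $V(t)=\int_0^{t\wedge t_n}g\,dW$. Its jumps are at most $2h$, and by (6.3)
$$d\langle V\rangle\le\frac{d\nu}{nR}\le h\,d\nu .$$
For $s\le t$ in $\mathcal T$, integration by parts gives
$$(gW)(t)-(gW)(s)=V(t)-V(s)-\int_{(s,t]}W\,d\nu .$$
Apply this between $t(x)$ and $\bar t$, and between $\bar t$ and $t$. Using (6.11) and $W^*\le\eta/4$, we find on $\Omega$ that
$$\frac{\rho(x)}2\le\zeta(a_x)+\zeta(b_x)+\operatorname{osc}_{[a_x,b_x]}V+\int_{(a_x,b_x]}|W|\,d\nu, \tag{6.12}$$
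where osc denotes oscillation and
$$\zeta(s)=\sup_{t\in\mathcal T}\Big\{|V(t)-V(s)|-\frac\eta4|g(t)-g(s)|\Big\}.$$

Fix $s$. For $l\ge0$, let $\xi_l$ be the oscillation of $V$ on the interval $\{t:|g(t)-g(s)|\le2^lh/\eta^2\}$. By (6.2), $\|\xi_l\|_6\lesssim2^{l/2}h/\eta$. Outside the interval of index $l-1$, the penalty in $\zeta(s)$ is at least $2^{l-3}h/\eta$. Since $(y-b)_+^2\le y^6/b^4$ for $y\ge0$ and $b>0$,
$$\mathbb E\zeta(s)^2\le\mathbb E\xi_0^2+\sum_{l\ge1}\frac{\mathbb E\xi_l^6}{(2^{l-3}h/\eta)^4}\lesssim\frac{h^2}{\eta^2}.$$
This applies to the deterministic points $a_x$ and $b_x$.

For the last two terms of (6.12), note that $u\in(a_x,b_x]$ implies
$$\frac{q(u)}{1+\eta}\le x\le\frac{q(u)}{1-\eta}.$$
This interval has length at most $3\eta q(u)$. Doob's inequality, Fubini's theorem and (6.8) give
$$\int_0^1\mathbb E\big(\operatorname{osc}_{[a_x,b_x]}V\big)^2dx\lesssim\frac\eta n\int\frac qR\,d\nu\lesssim h^2\eta\log n$$
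and
$$\int_0^1\int_{(a_x,b_x]}|W|\,d\nu\,dx\le3\eta w\int\frac q{R^{3/4}}\,d\nu\lesssim w .$$
Consequently,
$$\Big\|\mathbf 1_\Omega\int_0^1\rho(x)\,dx\Big\|_2\lesssim h\big(\eta^{-1}+\sqrt{\eta\log n}\big)\lesssim h(\log n)^{1/3}.$$
Together with (6.9), (6.10) and Step 1, this proves the proposition. ∎

**Proof of Proposition 5.** The upper bound is Proposition 4. For the lower bound we construct a family of GMO laws.

Fix $\delta\in(0,1)$ and $m_1,m_2>0$ with $m_1+m_2=1$. For large $n$, put
$$h=n^{-1/2},\qquad b=1/\log n,\qquad \ell=\log(b/h)\sim\tfrac12\log n .$$
Take independent shocks with $1-F_i(t)=(1-t)^{m_i}$ on $[0,1]$. For $|\theta|\le\delta h$, give $X_3$ the hazard rate
$$\lambda_\theta(t)=\frac1{1+\delta}\Big(1+\frac\theta{1-t}\Big)\mathbf 1\{h\le1-t\le b\},\qquad t<1,$$
and hazard rate $1$ afterwards. On $[0,1]$ we have
$$S(t)=1-t,\qquad M_i(t)=m_it,\qquad 0\le\lambda_\theta\le1,\qquad e^{-b}\le G\le1 .$$

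For almost every $t<1$,
$$\partial_t\psi_i(t,c)=2G(t)^2\big[1-\lambda_\theta(t)\{M_i(t)-S(t)-c\}\big]\ge0 .$$
Hence $\Psi_i(c)=G(1)^2(m_i-c)_+$, and
$$f(\theta):=\tau_-=\tau_0-2\kappa-(m_1^2+m_2^2)G(1)^2,$$
where
$$\tau_0=2\int_0^1(1-t)^2G^2\lambda_\theta\,dt,\qquad \kappa=2m_1m_2\int_0^1t\,G^2\,dt .$$

The derivative $\partial_\theta\Lambda_3(t)$ vanishes for $t\le1-b$ and increases to $\ell/(1+\delta)$ at $t=1$. Thus $|\partial_\theta\tau_0|\le b^2+2\ell b^3$ and $|\partial_\theta\kappa|\le b\ell$. Uniformly in $\theta$,
$$f'(\theta)=\{2(m_1^2+m_2^2)+o(1)\}\frac{\ell}{1+\delta}.$$

The observed law has sub-densities $m_1G$, $m_2G$ and $\lambda_\theta\overline H$. They are smooth in $\theta$, and their supports do not depend on $\theta$. The score is
$$\mathbf 1\{D=3\}\,\partial_\theta\log\lambda_\theta(Y)-\partial_\theta\Lambda_3(Y).$$
It is a counting-process martingale integral, so the Fisher information is
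$$I(\theta)=\int_{1-b}^{1-h}\frac{(\partial_\theta\lambda_\theta)^2}{\lambda_\theta}\,\overline H\,dt\le\frac\ell{1-\delta^2}.$$

We apply the van Trees inequality (Gill and Levit, 1995). For a smooth prior density $\mu$ that vanishes at the endpoints of the parameter interval, it states that every estimator satisfies
$$\int\mathbb E_\theta\{\widehat\tau-f(\theta)\}^2\mu(\theta)\,d\theta\ge\frac{(\int f'\mu)^2}{n\int I\mu+\int(\mu')^2/\mu}.$$
Take $\mu(\theta)=(\delta h)^{-1}\cos^2\{\pi\theta/(2\delta h)\}$. Then $\int(\mu')^2/\mu=\pi^2n/\delta^2=o(n\ell)$, and the right-hand side is at least
$$\Big\{2(m_1^2+m_2^2)^2\,\frac{1-\delta}{1+\delta}+o(1)\Big\}\frac{\log n}n .$$
Let $n\to\infty$, and then let $\delta\to0$ and $m_2\to0$. ∎
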